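# A dimension threshold for the stable closedness of convex cones under discrete random linear mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Moors showed that a generic linear mapping sends a given closed convex cone to a closed set, and still does so after small perturbations. Genericity in category or measure says nothing about finite families such as the 0–1 matrices. We determine, up to constants in the exponent, the dimensions in which the conclusion survives for such data. Let $T$ be an $m\times n$ matrix, $m,n\ge2$, whose entries are independent with a fixed non-constant law of finite support. If $n\le\exp(cm/\log m)$, then for each closed convex cone $K\subseteq\mathbb R^n$, with probability at least $1-C(\log n/m)^{1/5}$, every matrix within distance $n^{-12}$ of $T$ maps $K$ onto a closed set. If $n\ge\exp(Cm/\log m)$, then there is a closed convex cone whose image under $T$ is non-closed with probability at least $1-Ce^{-c\sqrt m}$. The constants $c,C>0$ depend only on the law.

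**AMS subject classification:** Primary 90C25, 60B20; Secondary 52A22, 90C31.

**Keywords:** closed convex cone; random matrix; stability; distance to ill-posedness; conic duality.

## 1 Introduction

For a closed convex cone $K\subseteq\mathbb R^n$ write $K^+:=\{z:\langle z,x\rangle\ge0\text{ for all }x\in K\}$. For an $m\times n$ matrix $T$ put
$$\rho_K(T):=\max\Big\{\min_{x\in K,\ \|x\|=1}\|Tx\|,\ \min_{\|y\|=1}\operatorname{dist}(T^*y,K^+)\Big\},$$
with $\min\varnothing=\infty$. Unmarked norms are Euclidean or operator norms. This is the distance to ill-posedness in the sense of Renegar [17]. If $\|S-T\|<\rho_K(T)$, then $S(K)$ is closed (Proposition 1).

Throughout, $\xi$ is a non-constant random variable taking finitely many values. A *random matrix* has independent entries distributed as $\xi$. The letters $c,C$ denote positive constants that depend only on the law of $\xi$ and may change from line to line.

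Closedness of linear images underlies the Farkas lemma and attainment in conic programming. Borwein and Moors [4] showed that it can be destroyed by arbitrarily small perturbations, but holds on a dense open set of mappings. The exceptional set is also small in measure [5]; see [7] for general closed convex sets. The constraint matrices met in practice, however, often have entries such as $0$ and $\pm1$, and a null set can contain all such matrices. We ask whether most of them preserve closedness, whatever the cone.

The answer depends on the dimension. Let $p(m,n)$ be the supremum, over closed convex cones $K\subseteq\mathbb R^n$, of the probability that a random $m\times n$ matrix maps $K$ to a non-closed set. We prove that, as $m\to\infty$,
$$p(m,n)\to0\ \text{ if }\ \log n\le \frac{cm}{\log m},\qquad p(m,n)\to1\ \text{ if }\ \log n\ge\frac{Cm}{\log m}.$$
In the first range we also have $\rho_K(T)>n^{-12}$ with probability tending to one, uniformly in $K$.

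For $K=\mathbb R^n$ and $m=n$, the number $\rho_K(T)$ is the least singular value. Our positive result therefore contains Komlós's theorem [12] that most 0–1 matrices are nonsingular. Much sharper estimates are known for that particular cone [11, 19]. For general regular cones, Amelunxen and Bürgisser [1] bounded the condition number of Gaussian data, using rotation invariance. Oymak and Tropp [16] treat many symmetric laws. They decide whether $\ker T$ meets $K$ nontrivially when $m$ lies outside a window of width $o(n)$ about the statistical dimension of $K$. Our question is difficult inside that window, particularly when $n$ is far larger than $m$, as it can be for the cones of compressed sensing [2].

The proof follows [12, 19] in excluding sparse certificates and then averaging over rows. The new difficulty is that a row must now avoid the boundary of an arbitrary convex cone instead of a hyperplane. Such a boundary can contain half of all sign vectors. Littlewood–Offord theorems for convex boundaries in fixed dimension [9], or for polytopes with a controlled number of facets [15], do not cover this situation. Lemma 1 supplies the estimate we need. It uses Sparre Andersen's theorem, which Black, Blais and Harms [3] applied earlier to edge boundaries of convex sets in $\{0,\pm1\}^n$.

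## 2 Two Limiting Examples

The first example gives the negative half of the threshold. Its curved part is the quadratic cone used in [4, Example 1]. Its convex hull estimate uses the half-space method of [8].

**Example 1** *If $m\ge2$ and $\log n\ge Cm/\log m$, there is a closed convex cone $K\subseteq\mathbb R^n$ such that, for a random $m\times n$ matrix $T$,*
$$\mathbb P(T(K)\text{ is not closed})\ge1-Ce^{-c\sqrt m}.$$

**Proof:** We may assume that $m$ is large. Let $\delta$ be the diameter of the support of $\xi$. Define the injection $J:\mathbb R^{\lfloor n/2\rfloor}\to\mathbb R^n$ by $Je_j:=(e_{2j-1}-e_{2j})/\delta$. The entries of $TJ$ are independent copies of a symmetric, finitely valued variable $\eta\in[-1,1]$. It takes each of the values $-1,0,1$ with probability at least some $\theta>0$.

Put $k:=\lfloor\log m/(2\log(1/\theta))\rfloor$ and let $K$ be the image under $J$ of the closed convex cone
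$$\{(\underbrace{t/k,\dots,t/k}_{k},s,s',v):\ \|v\|_1\le t,\ s\ge0,\ (s')^2\le st\}.$$
Let $q$ be the average of the first $k$ columns of $TJ$. Let $d,d'$ be the next two columns and $f_1,\dots,f_\nu$ the remaining ones. Then $T(K)$ consists of the corresponding points
$$tq+sd+s'd'+\sum_jv_jf_j.\tag{1}$$

Suppose that

(a) $(q_i,d_i,d'_i)=(1,1,0)$ for some $i$, and $(q_{i'},d'_{i'})=(1,-1)$ for some $i'$;

(b) $q$ is a convex combination $\sum_j\lambda_jf_j$.

Taking $s=1/t$, $s'=1$ and $v=-t\lambda$ shows that $d'+d/t\in T(K)$ for all $t>0$. Suppose that $d'$ itself has the form (1). Coordinate $i$ gives $0\ge t+s-\|v\|_1\ge s$, so $s=s'=0$. Coordinate $i'$ then gives $-1\ge t-\|v\|_1\ge0$, a contradiction. Thus $T(K)$ is not closed.

A given row has either of the patterns in (a) with probability at least $\theta^{k+2}\ge\theta^2m^{-1/2}$. So (a) fails with probability at most $2e^{-\theta^2\sqrt m}$.

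For (b), note that $\mathbb Eq_i^2\le1/k$. By Hoeffding's inequality, $\|q\|^2\le2m/k$ except with probability $e^{-2m/k^2}$. Fix such a $q$. Let $P$ be the law of a column $f_j$, and let $Q$ be the product of the laws
$$Q_i:=(1-|q_i|)\operatorname{Law}(\eta)+|q_i|\,\delta_{\operatorname{sgn}q_i}.$$
Then $Q$ has mean $q$, and
$$\int(dQ/dP)^2\,dP\le\prod_i(1+q_i^2/\theta)\le e^{2m/(\theta k)}.$$

Since $\eta$ has finite support, either $|q_i|=1$ or $1-|q_i|\ge c/k$. Hence each $Q_i$ is a point mass or has variance at least $c/k$. For any $y$, the variable $Y:=\langle y,f-q\rangle$, with $f$ distributed as $Q$, is therefore centred and satisfies $\mathbb EY^4\le Ck(\mathbb EY^2)^2$. The inequalities
$$(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4,\qquad(\mathbb E|Y|)^2\le4\,\mathbb EY^2\;Q(Y\ge0)$$
show that $H_y:=\{f:\langle y,f-q\rangle\ge0\}$ has $Q(H_y)\ge c/k$. By Cauchy–Schwarz,
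$$P(H_y)\ge ck^{-2}e^{-2m/(\theta k)}.$$
If the constant in the hypothesis is large enough, this gives $\nu P(H_y)\ge m^3$.

When (b) fails, some $H_y$ contains no $f_j$. By Sauer's lemma, half-spaces cut out at most $e^{Cm^2}$ subsets of the support of $P$. So (b) fails with conditional probability at most $e^{Cm^2-m^3}$. □

A square sign matrix is singular with exponentially small probability [11]. The second example shows that no such bound on $\mathbb P(\rho_K(T)=0)$ holds for all cones, even when $n$ is polynomial in $m$.

**Example 2** *Let $\xi$ be uniform on $\{-1,1\}$, let $m$ be even and large, and let $n=m^4+1$. There is a polyhedral cone $K\subseteq\mathbb R^n$ with $\mathbb P(\rho_K(T)=0)\ge cm^{-5/2}$.*

**Proof:** Changing signs of rows does not affect $\rho_K$. We may thus take the first column to be $\mathbf1$, with the other columns $f_j$ independent and uniform. Put $z_j:=\langle\mathbf1,f_j\rangle$ and let $n_0$ be the number of $j$ with $z_j=0$.

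With probability tending to one, $n_0\ge m^{7/2}/2$. The integer $\sum_j|z_j|$ has variance at most $m^5$. Hence there is an integer $R>0$ for which the event
$$\sum_j|z_j|=R,\qquad n_0\ge m^{7/2}/2$$
has probability at least $cm^{-5/2}$. Let $K:=\{(t,v):R\|v\|_\infty\le mt\}$ and condition on a vector $z$ in this event. Then $T^*\mathbf1=(m,z)\in K^+$.

Put
$$W:=\sum_j\operatorname{sgn}(z_j)\Big(f_j-\frac{z_j}m\mathbf1\Big)\in\mathbf1^\perp,\qquad G:=\sum_{z_j=0}f_jf_j^*.$$
The summands of $W$ are independent and centred, so $\mathbb E\|W\|^2\le m^5$. On $\mathbf1^\perp$ we have $\mathbb EG=\frac{n_0m}{m-1}I$, and $\mathbb E\|G-\mathbb EG\|^2\le n_0m^2$. With probability at least $1/2$, therefore, $\|W\|\le2m^{5/2}$ and $G\succeq(n_0/2)I$ on $\mathbf1^\perp$.

Set $v_j:=-\operatorname{sgn}z_j$ if $z_j\ne0$, and $v_j:=\langle f_j,G^{-1}W\rangle$ otherwise. The latter numbers have modulus at most $8m^{-1/2}\le1$. Thus $(R/m,v)$ is a nonzero point of $K\cap\ker T$, and $\rho_K(T)=0$. □

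## 3 Preliminary Results

We begin with the known link between $\rho_K$ and closedness; compare [4, Proposition 3 and Lemma 1].

**Proposition 1** *If $\|S-T\|<\rho_K(T)$, then $K\cap\ker S=\{0\}$ or $S(K)=\mathbb R^m$. In either case $S(Y)$ is closed for every nonempty closed convex set $Y$ with recession cone $K$, in particular for $Y=K$.*

**Proof:** Each minimum in the definition of $\rho_K$ changes by at most $\|S-T\|$, so one of them is positive for $S$. If it is the first, then $K\cap\ker S=\{0\}$ and [18, Theorem 9.1] applies. If it is the second, the convex cone $S(K)$ lies in no half-space. Then $S(K)=\mathbb R^m$, and so $S(Y)=\mathbb R^m$. □

Let $g$ be a standard Gaussian vector and put $w(X):=\mathbb E\sup_{x\in X}\langle g,x\rangle$. Besides Hoeffding's inequality and its maximal form, we use four published results.

**(A)** (Matrix deviation [14].) Let $A$ have $m$ independent isotropic rows of subgaussian norm at most $\kappa$, and let $X$ be a nonempty subset of the unit ball. For $u\ge1$, with probability at least $1-2e^{-u^2}$,
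$$\sup_{x\in X}\big|\|Ax\|-\sqrt m\|x\|\big|\le C\kappa^2(w(X)+u).$$

**(B)** (Talagrand; see [13, Chapter 4].) A convex $\lambda$-Lipschitz function $F$ of independent copies of $\xi$ satisfies $\mathbb P(|F-\mathbb EF|>u\lambda)\le Ce^{-cu^2}$ for all $u>0$.

**(C)** (Tusnády; see [6].) A sum $S$ of $s$ independent uniform signs can be coupled with a standard normal variable $g_0$ so that $|S-\sqrt s\,g_0|\le2+g_0^2/4$.

**(D)** (Sparre Andersen [20]; see also [10, Theorem 3].) Put $k$ given real numbers in uniformly random order and give them independent uniform signs. All partial sums are then nonnegative with probability at least $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. The first bound is an equality for generic numbers, and follows in general by taking limits.

From now on $T$ is a random $m\times n$ matrix with rows $a_1,\dots,a_m$. Put $\ell:=\log n$, $\mu:=\mathbb E\xi$ and
$$\|x\|_\xi^2:=\mathbb E\langle a_1,x\rangle^2=\operatorname{Var}(\xi)\|x\|^2+\mu^2\langle\mathbf1,x\rangle^2.$$

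**Proposition 2** *There is a constant $C_1$ with the following property. If $X$ is a nonempty subset of the unit ball of $\|\cdot\|_\xi$ and $u\ge1$, then with probability at least $1-2e^{-u^2}$,*
$$\sup_{x\in X}\big|\|Tx\|-\sqrt m\|x\|_\xi\big|\le C_1(w(X)+u).$$

**Proof:** Let $\Sigma:=\mathbb Ea_1a_1^*$. By Hoeffding's inequality, $\langle a_1,x\rangle$ has subgaussian norm at most $C\|x\|_\xi$. So (A) applies to $T\Sigma^{-1/2}$ and $\Sigma^{1/2}X$. The vector $\Sigma^{1/2}g$ has the law of $\operatorname{Var}(\xi)^{1/2}g+\mu g_0\mathbf1$, with $g_0$ an independent standard normal variable. Hence $w(\Sigma^{1/2}X)\le Cw(X)+1$. □

Put $c_0:=1/(4C_1)$. Fix a closed convex cone $K\subseteq\mathbb R^n$ and define
$$h(z):=\max\{\langle z,x\rangle:x\in K,\ \|x\|_\xi\le1\},\qquad w:=\mathbb Eh(g).$$
The function $h$ is nonnegative, sublinear and $C$-Lipschitz, and it vanishes on $-K^+$.

Let $\zeta_1,\zeta_2,\dots$ be independent uniform sign vectors in $\mathbb R^n$, independent of $T$. For a finitely supported sequence $y$ put
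$$\psi(y):=\mathbb Eh\Big(\sum_iy_i\zeta_i\Big).$$
The function $\psi$ is sublinear and invariant under permutations and sign changes. It is therefore nondecreasing in each $|y_i|$. Write $\mathbf1_s$ for the sequence of $s$ ones.

**Proposition 3** *For every integer $s\ge\ell$ we have $\psi(\mathbf1_s)\ge\sqrt s\,(w-C)/6$.*

**Proof:** Couple $S:=\zeta_1+\dots+\zeta_s$ with $g$, coordinate by coordinate, as in (C). Let $\hat g_j:=g_j$ if $|g_j|\le2\sqrt s$, and $\hat g_j:=0$ otherwise. Then $\sqrt s\,|\hat g_j|\le2|S_j|+4$.

For $v\in\mathbb R^n$, let $\varphi(v)$ be the average of $h$ over all sign changes of $v$. This function is sublinear and nondecreasing in each $|v_j|$. By symmetry,
$$\sqrt s\,\mathbb Eh(\hat g)=\mathbb E\varphi(\sqrt s\,\hat g)\le2\,\mathbb E\varphi(S)+4\varphi(\mathbf1)=2\psi(\mathbf1_s)+4\psi(\mathbf1_1)\le6\psi(\mathbf1_s).$$
Finally, Cauchy–Schwarz gives $\mathbb E\|g-\hat g\|^2\le n\sqrt6\,e^{-s}\le\sqrt6$, so $\mathbb Eh(\hat g)\ge w-C$. □

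The next result says that, for a wide cone, an approximate dual certificate must use a fixed proportion of the rows. This is where the factor $\log m$ in the threshold enters.

**Proposition 4** *There are constants $\gamma,c,C>0$ with the following property. Suppose that $m,n\ge2$, $\ell\le cm/\log m$ and $w\ge c_0\sqrt m$. Then, with probability at least $1-C/m$, every unit vector $y$ with $\operatorname{dist}(T^*y,K^+)\le n^{-12}$ has at least $\gamma m$ coordinates of modulus at least $n^{-5/4}$.*

**Proof:** We shall choose $\gamma\le1/2$ first and the constant in the hypothesis second. The constants in the estimates below depend on neither choice. Taking the second constant small forces $m$ to be large. Since $c_0\sqrt m\le w\le C\sqrt n$, we have $m\le Cn$, so $n$ is large too.

By Proposition 2 with $u=c_0\sqrt m$, except with probability $2e^{-c_0^2m}$,
$$h(T^*v)\le Cw\|v\|\qquad\text{for all }v\in\mathbb R^m.\tag{2}$$
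Let $k_1$ be the least integer with $2^{k_1}\ge\gamma m$. The main task is to show that, with probability at least $1-C/m$,
$$h(T^*y)\ge cw\|y\|_\infty/\sqrt\ell\qquad\text{whenever }|\operatorname{supp}y|\le2^{k_1}.\tag{3}$$

*(a) Discretisation.* Normalise so that $\|y\|_\infty=1$, and let $y^*_1\ge y^*_2\ge\cdots$ be the moduli of the coordinates. Put $R_0:=\{1\}$ and $R_k:=\{2^{k-1}+1,\dots,2^k\}$ for $1\le k\le k_1$. Let $I_k$ be the set of indices whose ranks lie in $R_k$.

Let $t_k$ be the largest member of
$$\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2m\rceil\}$$
that does not exceed $y^*_{2^k}$. Thus $t_0=1$. Put also $t_{-1}:=1$.

If $t_{k-1}>0$, round the coordinates in $I_k$ away from zero to multiples of $t_{k-1}\sqrt{2^k/m}$. If $t_{k-1}=0$, these coordinates have modulus less than $1/m$, and we replace them by zero. The resulting vector $\hat y$ satisfies
$$t_k\le|\hat y_i|\le3t_{k-1}\qquad(i\in I_k).$$
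With $\Lambda:=\sum_{k=0}^{k_1}2^kt_k\sqrt{\log(em/2^k)}$ we have
$$\sum_{k=0}^{k_1}2^kt_{k-1}\sqrt{\log(em/2^k)}\le3\Lambda,\qquad\|\hat y\|_1\le C\Lambda,\qquad\|\hat y-y\|\le C\Lambda/\sqrt m.\tag{4}$$

By the *data of level $k$* we mean the whole sequence $(t_j)$, the sets $I_0,\dots,I_k$, and the values of $\hat y$ on those sets. Since $(t_j)$ is monotone, it has at most $8m^2$ possibilities. Put $H_k:=2^k\log(em/2^k)$, and note that $H_k\ge\log m$ and $\sum_{j\le k}H_j\le4H_k$. The number of possible data of level $k$ is at most
$$8m^2\prod_{j\le k}\Big(\frac{em}{2^j}\cdot7\sqrt{\frac m{2^j}}\Big)^{2^j}\le e^{CH_k}.$$

*(b) Replacing the rows one block at a time.* There is $\kappa>0$ such that
$$\mathbb EF(\xi-\mu)\ge\tfrac12F(\kappa)+\tfrac12F(-\kappa)\qquad\text{for all convex }F.\tag{5}$$
Indeed, condition on whether $\xi>\mu$ and apply Jensen's inequality. This reduces $\xi-\mu$ to a centred two-point law, and we take for $\kappa$ the smaller modulus of its two values.

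For $-1\le k\le k_1$ define
$$\Phi_k:=\mathbb E_\zeta\,h\Big(\sum_{j\le k}\sum_{i\in I_j}\hat y_i(a_i-\mu\mathbf1)+\kappa\sum_{k<j\le k_1}t_j\sum_{i\in R_j}\zeta_i\Big).$$
Fix $k\ge0$, the data of level $k$, and the rows outside $I_k$. As a function of the rows in $I_k$, $\Phi_k$ is convex with Lipschitz constant at most $C2^{k/2}t_{k-1}$. Its mean is at least $\Phi_{k-1}$. To see this, apply (5) to one entry at a time and use $|\hat y_i|\ge t_k$.

Apply (B) with $u$ a large multiple of $\sqrt{H_k}$, and take a union bound over all data and all $k$. With probability at least $1-C/m$, simultaneously for all of them,
$$\Phi_k\ge\Phi_{k-1}-C2^kt_{k-1}\sqrt{\log(em/2^k)}.$$

Let $\tilde y$ be the sequence equal to $t_k$ on $R_k$ for $k\le k_1$, and zero elsewhere. Then $\Phi_{-1}=\kappa\psi(\tilde y)$. Since $h(\pm\mu\mathbf1)\le1$, we also have $h(T^*\hat y)\ge\Phi_{k_1}-\|\hat y\|_1$. Summing over $k$ and using (2), (4) and $w\ge c_0\sqrt m$, we obtain
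$$h(T^*y)\ge\kappa\psi(\tilde y)-Cw\Lambda/\sqrt m.\tag{6}$$

*(c) Comparing the two terms.* Choose $k_0$ with $\ell\le2^{k_0}<2\ell$. Discard the coordinates of $\tilde y$ beyond the first $2^{k_0}$, and average over permutations of those that remain. Proposition 3 gives
$$\psi(\tilde y)\ge\frac{cw}{\sqrt\ell}\sum_{k\le\min(k_0,k_1)}2^kt_k.\tag{7}$$
For $k_0<k\le k_1$ it gives $\psi(\tilde y)\ge t_k\psi(\mathbf1_{2^k})\ge cw2^{k/2}t_k$. Consequently
$$\frac{w\Lambda}{\sqrt m}\le C\psi(\tilde y)\Big(\sqrt{\frac{\ell\log(em)}m}+\sum_{k\le k_1}\sqrt{\frac{2^k}m\log\frac{em}{2^k}}\Big)\le C\psi(\tilde y)\Big(\sqrt{\frac{\ell\log m}m}+\gamma^{1/4}\Big).$$
Choose $\gamma$ and the constant in the hypothesis so small that (6) yields $h(T^*y)\ge\kappa\psi(\tilde y)/2$. Since $t_0=1$, (7) now proves (3).

*(d) Conclusion.* Let $y$ be a unit vector as in the statement. Let $y'$ keep its $2^{k_1}$ largest coordinates in modulus and vanish elsewhere. By (2) and (3),
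$$\frac{cw}{\sqrt{m\ell}}\le h(-T^*y')\le h(-T^*y)+h(T^*(y-y'))\le Cn^{-12}+Cw\|y-y'\|.$$
As $n$ is large, $\|y-y'\|\ge c/\sqrt{m\ell}$. Some discarded coordinate therefore has modulus at least $c/(m\sqrt\ell)\ge n^{-5/4}$. So does every retained coordinate. □

## 4 The Main Results

Fix $p\in(0,1]$ and a large integer $L$, and put $D:=L^{10}$.

Given a unit vector $x\in\mathbb R^n$, relabel the coordinates so that $|x_1|\ge\dots\ge|x_n|$. Choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_jx_j=|x_j|$. Let $r=r(x)$ be the largest index maximising $j^{10}|x_j|$, and put
$$\lambda:=|x_r|,\qquad M:=\min\{n,Lr\}.$$
From $|x_j|\le\lambda(r/j)^{10}$ and $|x_1|\ge n^{-1/2}$ we get
$$\lambda\ge n^{-21/2},\qquad\|x\|_1\le2\sqrt r,\qquad\sum_{j>M}|x_j|\le\frac{\lambda M}{9D}.\tag{8}$$

We call $z\in\{0,\pm1\}^n$ *balanced for $x$* if, for some such choice of order and signs,
$$\Big|\#\{j\le k:z_j\sigma_j=\epsilon\}-\frac{pk}2\Big|\le\frac MD\qquad\text{for all }k\le M\text{ and }\epsilon=\pm1.\tag{9}$$
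A vector balanced for $x$ is also balanced for $-x$.

Every set of sign vectors has a supporting hyperplane at each of its points. The following lemma shows that the set must be small if each point is balanced for the normal there.

**Lemma 1** *There is $C_p$, depending only on $p$, such that the following holds for $L\ge C_p$. Let $B$ be a set of vectors in $\{0,\pm1\}^n$, all with the same support $F$. Suppose that for each $z\in B$ there is a unit vector $x$ such that*

(i) *$z$ is balanced for $x$, and $r(x)\ge36D^2/p$;*

(ii) *$\langle z'-z,x\rangle>-n^{-21/2}$ for all $z'\in B$.*

*Then $|B|\le C_pL^{-4}\,2^{|F|}$.*

**Proof:** Let $X_0$ be uniform among the vectors in $\{0,\pm1\}^n$ with support $F$. Give each coordinate in $F$ an independent Poisson clock of rate one, and change its sign whenever its clock rings. The resulting process $(X_t)_{t\ge0}$ is stationary.

Call a time $t$ *marked* if $X_t\in B$ and, for some integer $1\le M\le n$, the process avoids $B$ throughout $[t+1/M,\,t+D/M]$.

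*(a) Marked times are rare.* Fix $\tau>0$ and consider the maximal subintervals $I$ of $[0,\tau+D]$ on which the process avoids $B$. If $t\le\tau$ is marked, one of these intervals has length at least $(D-1)/M$ and has its left endpoint in $[t,t+1/M]$. Thus $t$ lies to the left of $I$, within distance $|I|/(D-1)$ of it.

The marked times in $[0,\tau]$ therefore have measure at most $(\tau+D)/(D-1)$. Taking expectations and letting $\tau\to\infty$ gives
$$\mathbb P(0\text{ is marked})\le\frac1{D-1}.\tag{10}$$

*(b) Pairing the coordinates.* Condition on $X_0=z\in B$, and take the corresponding $x,r,\lambda,M$. Call $j\le M$ a *plus* or a *minus* according as $z_j\sigma_j$ equals $1$ or $-1$. Put $A:=\lfloor2M/D\rfloor$.

By (9), the $i$th plus precedes the $(i+A)$th minus whenever the latter exists. Pair these two indices. In each pair, $|x_j|$ at the plus is at least its value at the minus. Only the first $A$ minuses are unpaired.

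For large $L$, (9) shows that the number $N$ of pairs satisfies $pM/4\le N\le M/2$. In particular $N\ge9D^2$, by (i). The number of pluses among the first $r$ indices is at least $pr/2-M/D\ge pM/(4L)$. Hence at least $pM/(4L)$ paired pluses have $|x_j|\ge\lambda$. Call these *large*.

*(c) Leaving $B$.* The rings of the $2N$ paired clocks form a Poisson process of rate $2N$. The successive indices that ring are independent and uniform, and are independent of the times. Consider the following four independent events.

1. There is exactly one paired ring in $[0,1/M]$, and there are at most $2D$ in $(1/M,D/M]$. Since $p/2\le2N/M\le1$, this has probability at least $p/(4e)$.

2. The first paired index to ring is a large plus, the first $2D+1$ lie in distinct pairs, and all partial sums of $z_jx_j$ along the second to the $(2D+1)$st are nonnegative.

3. No unpaired minus rings by time $D/M$. This has probability at least $e^{-2}$.

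4. The sum of $|x_j|$ over the indices $j>M$ that ring by time $D/M$ is at most $\lambda/2$. By (8) the mean of this sum is at most $\lambda/9$, so this has probability at least $7/9$.

We estimate the probability of event 2. Its first condition has probability at least $p/(4L)$. Given the first index, the second condition has probability at least $1-(2D+1)^2/(2N)\ge1/2$.

Condition further on the set of the $2D$ later pairs. Their order is uniform, and each contributes its plus or its minus independently with probability $1/2$. Replacing the value at each plus by the modulus at its minus can only lower the partial sums. So (D) bounds the probability of the third condition below by $1/(2\sqrt{2D})$.

All four events thus occur with probability at least $c_p/(L\sqrt D)$, where $c_p>0$ depends only on $p$.

Suppose that they occur, and let $t\in[1/M,D/M]$. Sum $z_jx_j$ over the coordinates where $X_t$ differs from $z$. The paired indices contribute at least $\lambda$. The unpaired indices $j\le M$ contribute a nonnegative amount. The indices $j>M$ contribute at least $-\lambda/2$. Hence
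$$\langle X_t-z,x\rangle\le-\lambda\le-n^{-21/2}.$$
By (ii), $X_t\notin B$. So $0$ is marked.

Comparing with (10), we find $|B|2^{-|F|}c_pL^{-6}\le1/(L^{10}-1)$, which proves the lemma. □

To apply this to $T$, choose two values $\alpha\pm\beta$ of $\xi$, with $\beta>0$, and let $p$ be the smaller of their probabilities. Generate the entries independently as follows. Let $Z_{ij}$ equal $1,-1,0$ with probabilities $p/2,p/2,1-p$. If $Z_{ij}\ne0$, put $T_{ij}:=\alpha+\beta Z_{ij}$. Otherwise draw $T_{ij}$ from the normalised remainder of the law of $\xi$.

**Lemma 2** *Let $\gamma$ be as in Proposition 4. There is $c_2>0$ such that, if $D^2\le c_2m/\ell$, the following holds with probability at least $1-Ce^{-cm}$. Every unit vector $x$ with $\|Tx\|\le1$ has $r(x)\ge36D^2/p$, and all but at most $\gamma m/2$ rows of $Z$ are balanced for $x$.*

**Proof:** We may assume that $m$ is large. Put $s:=c_1m/\ell$ and
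$$X:=\{x:\|x\|_\xi\le1,\ \|x\|_1\le2\sqrt s\,\|x\|\}.$$
Then $w(X)\le C\sqrt s\,\mathbb E\|g\|_\infty\le c_0\sqrt m$ if $c_1$ is small. By Proposition 2, except with probability $2e^{-c_0^2m}$, every unit vector with $\|x\|_1\le2\sqrt s$ satisfies $\|Tx\|\ge\frac12\sqrt m\|x\|_\xi>1$.

By (8), every unit vector with $\|Tx\|\le1$ then has $M\ge r(x)>s$. Taking $c_2\le pc_1/36$ gives the first assertion.

For a given $M>s$ there are at most $(2n)^M$ ordered lists of $M$ signed indices. Fix one. By Hoeffding's maximal inequality, a row of $Z$ violates (9) with probability at most $4e^{-2M/D^2}$. So the probability that more than $\gamma m/2$ rows violate it is at most $8^me^{-\gamma mM/D^2}$.

We have $m\le M\ell/c_1$ and $m/D^2\ge\ell/c_2$. For small $c_2$, the sum of these probabilities over all $M>s$ and all lists is therefore at most $\sum_{M>s}e^{-2M\ell}\le Ce^{-2c_1m}$. □

**Theorem 1** *Let $\xi$ be non-constant with finite support. There are $c,C>0$, depending only on its law, with the following property. If $m,n\ge2$ and $\log n\le cm/\log m$, then for every closed convex cone $K\subseteq\mathbb R^n$, a random $m\times n$ matrix $T$ satisfies*
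$$\mathbb P\big(\rho_K(T)\le n^{-12}\big)\le C\Big(\frac{\log n}m\Big)^{1/5}.$$
*Outside this event, $S(K)$ is closed whenever $\|S-T\|\le n^{-12}$. So is $S(Y)$ for every nonempty closed convex set $Y$ with recession cone $K$.*

**Proof:** The last two assertions follow from Proposition 1. Taking $c$ small makes $m$ as large as we need.

If $w<c_0\sqrt m$, Proposition 2 gives $\|Tx\|\ge\frac12\sqrt m\|x\|_\xi$ on $K$, except with probability $2e^{-c_0^2m}$. Then $\rho_K(T)>1$. So assume that $w\ge c_0\sqrt m$. As before, $n$ is then large.

Let $L:=\lfloor(c_2m/\ell)^{1/20}\rfloor$. Since $m/\ell\ge(\log m)/c$, we may assume that $L$ is large enough for Lemma 1.

Let $\mathcal A$ be the event that $\rho_K(T)\le n^{-12}$ and that the conclusions of Proposition 4 and Lemma 2 hold. Those conclusions fail with probability at most $C/m$. It is therefore enough to prove that $\mathbb P(\mathcal A)\le CL^{-4}$.

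For each of the finitely many possible matrices $T$ with $\rho_K(T)\le n^{-12}$, choose unit vectors $x(T)\in K$ and $y(T)\in\mathbb R^m$ such that
$$\|Tx(T)\|\le n^{-12},\qquad\operatorname{dist}(T^*y(T),K^+)\le n^{-12}.$$
For $i\le m$ and $\epsilon=\pm1$, let $\mathcal A_{i,\epsilon}$ be the part of $\mathcal A$ on which $\epsilon y_i(T)\ge n^{-5/4}$ and row $i$ of $Z$ is balanced for $x(T)$. By Proposition 4 and Lemma 2, each outcome in $\mathcal A$ lies in at least $\gamma m/2$ of these events. Hence
$$\mathbb P(\mathcal A)\le\frac2{\gamma m}\sum_{i,\epsilon}\mathbb P(\mathcal A_{i,\epsilon}).\tag{11}$$

Fix $i$ and $\epsilon$. Condition on the other rows of $T$ and $Z$, on the support $F$ of row $i$ of $Z$, and on the entries $T_{ij}$ with $j\notin F$. Row $i$ of $Z$ is now uniform among the vectors with support $F$, and it determines $T$. Let $B$ be the set of its values for which $\mathcal A_{i,\epsilon}$ occurs.

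Take $z,z'\in B$, with corresponding matrices $T,T'$. Put $x:=x(T)$ and $y':=y(T')$. Since $x$ is a unit vector of $K$,
$$-n^{-12}\le\langle T'^*y',x\rangle=\langle y',Tx\rangle+\beta y'_i\langle z'-z,x\rangle\le n^{-12}+\beta y'_i\langle z'-z,x\rangle.$$
As $\epsilon y'_i\ge n^{-5/4}$ and $n$ is large, it follows that
$$\langle z'-z,\epsilon x\rangle\ge-2\beta^{-1}n^{-43/4}>-n^{-21/2}.$$
Thus $B$ satisfies the hypotheses of Lemma 1, with the vector $\epsilon x$ assigned to $z$. So $\mathbb P(\mathcal A_{i,\epsilon})\le CL^{-4}$, and (11) completes the proof. □

Combining Theorem 1 with Example 1 gives the threshold.

**Corollary 1** *Let $\xi$ be non-constant with finite support. There are $c,C>0$, depending only on its law, such that for all $m,n\ge2$,*
$$p(m,n)\le C\Big(\frac{\log n}m\Big)^{1/5}\quad\text{if }n\le e^{cm/\log m},\qquad p(m,n)\ge1-Ce^{-c\sqrt m}\quad\text{if }n\ge e^{Cm/\log m}.$$

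We have not determined the best constants in the threshold, and we do not claim that the exponents $12$ and $1/5$ are optimal. Example 2 shows that, for sign matrices, the exponent $1/5$ in Theorem 1 cannot be replaced by any number greater than $5/2$.

Finally we return to optimization. Example 2 of [4] exhibits a conic program whose minimum ceases to exist under arbitrarily small perturbations. Below the threshold this is rare for discrete random data. Consider the dual pair
$$\text{(P)}\quad\inf\{\langle f,x\rangle:Ax=b,\ x\in K\},\qquad\qquad\text{(P}^*\text{)}\quad\sup\{\langle b,y\rangle:f-A^*y\in K^+\}.$$

**Corollary 2** *Let $K\subseteq\mathbb R^n$ be a closed convex cone, with $m\ge3$, $n\ge2$ and $\log(n+1)\le cm/\log m$. Let all entries of $A_0\in\mathbb R^{m\times n}$, $b_0\in\mathbb R^m$ and $f_0\in\mathbb R^n$ be independent copies of $\xi$. With probability at least $1-C(\log n/m)^{1/5}$, every triple $(A,b,f)$ with*
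$$\|A-A_0\|+\|b-b_0\|+\|f-f_0\|\le(n+1)^{-12}$$
*satisfies one of the following:*

(i) *(P) is infeasible, and some $y$ has $A^*y\in K^+$ and $\langle b,y\rangle<0$;*

(ii) *(P) is feasible and unbounded below;*

(iii) *(P) and (P$^*$) both attain their optimal values, and these are equal.*

**Proof:** Apply Theorem 1 to $[A_0\ \ b_0]$ with the cone $K\times(-\infty,0]$. Apply it also to $A_0$ with the extra row $f_0$ and the cone $K$. By Proposition 1, with the stated probability every admissible triple has two properties. First, $\{(Ax,\langle f,x\rangle):x\in K\}$ is closed. Second, either $Ax=tb$ has no nonzero solution in $K\times[0,\infty)$, or $A(K)-[0,\infty)b=\mathbb R^m$.

Under the first alternative, (P) is infeasible and $K\cap\ker A=\{0\}$. So $A(K)$ is closed, and separating $b$ from it gives (i).

Under the second, $b=Ax-tb$ for some $x\in K$ and $t\ge0$, so (P) is feasible. Moreover $b\in\operatorname{int}A(K)$. Otherwise a nonzero functional would be nonnegative on $A(K)$ and vanish at $b$, and would hence be nonnegative on all of $\mathbb R^m$.

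If (ii) fails, the value of (P) is finite, and the first property shows that it is attained. As a function of the right-hand side, the value is convex and positively homogeneous, and it is finite at the interior point $b$ of its domain. It therefore has a subgradient $y$ at $b$. This $y$ is feasible for (P$^*$), and $\langle b,y\rangle$ equals the value of (P). This gives (iii). □

## References

[1] D. Amelunxen and P. Bürgisser, "Probabilistic analysis of the Grassmann condition number," *Found. Comput. Math.*, **15** (2015), 3–51.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, **3** (2014), 224–294.

[3] H. Black, E. Blais and N. Harms, "Testing and learning convex sets in the ternary hypercube," arXiv:2305.03194.

[4] J. M. Borwein and W. B. Moors, "Stability of closedness of convex cones under linear mappings," *J. Convex Anal.*, **16** (2009), 699–705.

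[5] J. M. Borwein and W. B. Moors, "Stability of closedness of convex cones under linear mappings II," *J. Nonlinear Anal. Optim.*, **1** (2010), 1–7.

[6] J. Bretagnolle and P. Massart, "Hungarian constructions from the nonasymptotic viewpoint," *Ann. Probab.*, **17** (1989), 239–256.

[7] S. T. Dinh and T. S. Pham, "Stability of closedness of closed convex sets under linear mappings," arXiv:2001.07896.

[8] M. E. Dyer, Z. Füredi and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures Algorithms*, **3** (1992), 91–106.

[9] J. Fox, M. Kwan and H. Spink, "Geometric and o-minimal Littlewood–Offord problems," *Ann. Probab.*, **51** (2023), 101–126.

[10] Z. Kabluchko and A. Tarasov, "Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method," arXiv:2608.16752.

[11] J. Kahn, J. Komlós and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, **8** (1995), 223–240.

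[12] J. Komlós, "On the determinant of (0,1) matrices," *Studia Sci. Math. Hungar.*, **2** (1967), 7–21.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, 2001.

[14] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **2169**, Springer, 2017, 277–299.

[15] R. O'Donnell, R. A. Servedio and L.-Y. Tan, "Fooling polytopes," arXiv:1808.04035.

[16] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, **7** (2018), 337–446.

[17] J. Renegar, "Incorporating condition measures into the complexity theory of linear programming," *SIAM J. Optim.*, **5** (1995), 506–524.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

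[19] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, **218** (2008), 600–633.

[20] E. Sparre Andersen, "On the fluctuations of sums of random variables," *Math. Scand.*, **1** (1953), 263–285.
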